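# The Rademacher Complexity of a Lipschitz Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz hull of a real function class $F$ is its closure under convex combinations and under composition with all 1-Lipschitz maps of the line that fix $0$. These operations may be repeated any number of times. We determine the empirical Rademacher complexity of the hull up to universal constants, for every class and every sample, with no uniform bound assumed on the functions. It is the complexity of $F$ plus the largest complexity of the hull of a single member of $F$, and the second term is a Lorentz $\ell_{2,1}$ norm. The same holds for Gaussian complexity. A version with random weights holds for every zero-mean noise distribution. For countable classes of integrable functions we obtain the corresponding formula for the uniform deviation of empirical means.

## Introduction

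**Definition 1 (Complexity)** *Fix points $x_1,\dots,x_l$ in a set $X$ and a distribution $\mu$ on $\mathbb R$ with finite first moment and zero mean. For a nonempty class $F$ of real functions on $X$ put*

$$\hat C_l(F)=\mathbb E\left[\sup_{f\in F}\frac 2l\left|\sum_{i=1}^l \xi_i f(x_i)\right|\right],$$

*where the $\xi_i$ are independent with law $\mu$. We write $\hat R_l$ when they are uniform signs $r_i$, and $\hat G_l$ when they are standard Gaussian variables $\gamma_i$.*

A *contraction* is a 1-Lipschitz map $A:\mathbb R\to\mathbb R$ with $A(0)=0$. The set of all contractions is denoted by $\mathcal A$. The following facts are known [1, 3, 12].

**Theorem 1**

1. $\hat C_l(\operatorname{conv}F)=\hat C_l(F)$.
2. *If $\mu$ is symmetric and $A\in\mathcal A$ is fixed, then $\hat C_l(A\circ F)\le 2\hat C_l(F)$.*
3. *If $f$ is a single function with values in $[0,1]$, then $\hat R_l(\mathcal A\circ f)\le \hat R_l(\{\mathbf 1\})$.*

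Ambroladze and Shawe-Taylor [1] study part 2, which concerns one contraction and many functions, and part 3, which concerns one function and all contractions. They ask whether the factor 2 is optimal. This factor matters most when parts 1 and 2 are used alternately, as in a layered network. We therefore consider everything that the operations of Theorem 1 can build.

**Definition 2 (Lipschitz hull)** *$H(F)$ is the smallest convex class that contains $F$ and satisfies $\mathcal A\circ H(F)\subseteq H(F)$.*

The hull is symmetric, since $t\mapsto -t$ is a contraction. Also $H(\{f\})=\mathcal A\circ f$.

For norm-bounded networks of depth $d$, iterating Theorem 1 gives a factor $2^d$ [15]. Golowich, Rakhlin and Shamir [10] reduced it to $\sqrt d$. They also obtained depth-free bounds with a slower rate in $l$. Sellke [18] removed the depth factor for ReLU networks under a condition on the ratios of operator to Frobenius norms. The bounds for more general activations in [13, 14] depend on the depth.

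For one layer of arbitrary contractions over a $[-1,1]$-valued class, [10] proves $\hat R_l(\mathcal A\circ F)\le C(l^{-1/2}+\ln^{3/2}(l)\,\hat R_l(F))$. Over linear classes, this one-layer problem is that of the max-sliced Wasserstein distance [2, 7]. We give matching upper and lower bounds for the whole hull of an arbitrary class.

We identify a function with its vector of values on the sample, and write $|v|$ for the Euclidean norm. The letters $c,C,K$ denote positive universal constants. The relation $a\asymp b$ means $a/K\le b\le Ka$, with infinite values allowed. For $T\subseteq\mathbb R^l$ and weights $w\in\mathbb R^l$ put

$$B_w(T)=\mathbb E\sup_{t\in T}\Big|\sum_i w_ir_it_i\Big|,\qquad G_w(T)=\mathbb E\sup_{t\in T}\Big|\sum_i w_i\gamma_it_i\Big|.$$

The subscript is omitted when all $w_i=1$. We use Khintchine's inequality, symmetrization, the comparison $B_w\le\sqrt{\pi/2}\,G_w$ (all in [12]), and three deeper results.

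**Theorem 2** *Let $T\subset\mathbb R^l$ be nonempty and bounded.*

1. *(Talagrand; see [11].) If $\Theta:\mathbb R^l\to\mathbb R$ is convex and $\sigma$-Lipschitz, then for $u\ge0$*
$$\mathbb P\big(|\Theta(r)-\mathbb E\Theta(r)|>u\sigma\big)\le 2e^{-cu^2}.$$
2. *(Talagrand [19].) There are sets $T_m\subset\mathbb R^l$, $m\ge0$, with at most $2^{2^m}$ points, such that for all $t\in T$*
$$\sum_{m\ge0}2^{m/2}\operatorname{dist}(t,T_m)\le C\,G(T).$$
3. *(Bednorz and Latała [5].) There are sets $T',T''$ with $T\subseteq T'+T''$ and*
$$\sup_{t\in T'}\sum_i|t_i|\le C\,B(T),\qquad G(T'')\le C\,B(T).$$

Part 3 is usually stated without absolute values inside the expectations. To pass to the form above, discard the points of $T''$ outside $T-T'$. Any remaining point $t_0$ has $|t_0|\le C\,B(T)$, and $G(T'')\le 2\,\mathbb E\sup_{T''}\langle\gamma,t\rangle+|t_0|$.

## Lipschitz hulls for general complexity

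The Lorentz $\ell_{2,1}$ norm with weights $w$ is

$$\Lambda_w(f)=\int_0^\infty\Big(\sum_{i:\,|f_i|>t}w_i^2\Big)^{1/2}dt,\qquad \Lambda_w(F)=\sup_{f\in F}\Lambda_w(f).$$

It satisfies the triangle inequality and $\Lambda_w(f)\le\sum_i|w_if_i|$. For unit weights, let $f_1^*\ge\dots\ge f_l^*$ be the ordered values $|f_i|$. Then

$$\Lambda(f)=\sum_{k=1}^l(\sqrt k-\sqrt{k-1})f_k^*,\qquad |f|\le\Lambda(f)\le\sqrt l\,f_1^*.$$

**Theorem 3** *For every sample and every nonempty class $F$,*

$$\hat R_l(H(F))\;\asymp\;\hat R_l(F)+\frac{\Lambda(F)}l\;\asymp\;\hat R_l(F)+\sup_{f\in F}\hat R_l(\mathcal A\circ f).$$

*The same holds with $\hat G_l$ in place of $\hat R_l$.*

The last supremum stands outside the expectation. Thus the complexity of the hull is already attained, up to a constant, either by $F$ or by the contractions of one function chosen before the signs are drawn.

**Theorem 4** *For every $\mu$ as in Definition 1, every sample and every nonempty class $F$,*

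$$\hat C_l(H(F))\;\asymp\;\hat C_l(F)+\frac1l\,\mathbb E\,\Lambda_\xi(F)\;\asymp\;\hat C_l(\mathcal A\circ F).$$

*The constants do not depend on $\mu$.*

The next result gives the order of the factor that replaces 2 in a purely multiplicative bound.

**Theorem 5** *For every sample and every nonempty class $F$,*

$$\hat R_l(H(F))\le\hat R_l(F)+\frac{K\sqrt{\ln(l+1)}}{l}\,\sup_{f\in F}|f|.$$

*Consequently $\hat R_l(H(F))\le C\sqrt{\ln(l+1)}\,\hat R_l(F)$. On any sample of $l$ distinct points, some class attains this order.*

We apply these results to networks $N(x)=W_d\sigma_{d-1}(\cdots\sigma_1(W_1x))$ with scalar output and with inputs in a finite-dimensional normed space. Each $\sigma_k$ acts coordinatewise, and every neuron may have its own contraction. This covers arbitrary biases and 1-Lipschitz activations once the output at $x=0$ is subtracted.

The *path norm* of $N$ is the sum, over all paths from a first-layer neuron to the output, of the dual norm of that neuron's row of $W_1$ times the product of the absolute weights on the path.

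**Corollary 1** *Let $\mathcal N$ consist of all such networks with path norm at most 1, of all depths and widths and with all choices of contractions. Then*

$$\hat R_l(\mathcal N)\asymp\frac1l\left(\mathbb E\Big\|\sum_ir_ix_i\Big\|+\sup_{\|a\|_*\le1}\Lambda\big((\langle a,x_i\rangle)_{i\le l}\big)\right).$$

*For Euclidean inputs the formula also holds under the constraint $\prod_k\|W_k\|_{\mathrm F}\le1$.*

The upper bound applies in particular to any fixed contraction used as the activation. For Euclidean inputs, not all zero, let $q$ be the trace of $\sum_ix_ix_i^\top$ divided by its largest eigenvalue. By Theorem 5, $\hat R_l(\mathcal N)$ exceeds the complexity of unit-norm linear predictors by a factor of at most $1+C\sqrt{\ln(l+1)/q}$.

## Proofs

All operations are pointwise, so taking the hull commutes with deleting or repeating coordinates. We work with $F\subseteq\mathbb R^l$. Coordinates of weight zero can be deleted. If $F$ is unbounded on the remaining coordinates, all the quantities being compared are infinite. We may therefore assume that $F$ is a bounded subset of $\mathbb R^l$.

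Put $Z_T(r)=\sup_{t\in T}|\langle r,t\rangle|$. Neither operation increases the largest Euclidean norm in a class. Hence $Z_F$ and $Z_{H(F)}$ are both convex with Lipschitz constant at most $\sup_F|f|$.

We construct a vector space whose nonzero elements define seminorms that no contraction can increase. We then run a chaining argument in this space, with subspaces in place of events and relative dimension in place of probability.

### One function

We follow the idea behind the one-dimensional calculation in [1]. Given $f$ and the signs, take

$$A(u)=\int_0^{|u|}\operatorname{sgn}\Big(\sum_{|f_i|>t}w_ir_i\Big)dt.$$

Then $\sum_iw_ir_iA(f_i)=\int_0^\infty\big|\sum_{|f_i|>t}w_ir_i\big|\,dt$. In the other direction, every contraction satisfies

$$\Big|\sum_iw_ir_iA(f_i)\Big|\le\int_0^\infty\Big(\Big|\sum_{f_i>t}w_ir_i\Big|+\Big|\sum_{f_i<-t}w_ir_i\Big|\Big)dt.$$

Khintchine's inequality gives

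$$\Lambda_w(f)/\sqrt2\;\le\; B_w(\mathcal A\circ f)\;\le\;\sqrt2\,\Lambda_w(f).\tag{1}$$

The same calculation gives (1) for $G_w$. Since $F\subseteq\mathcal A\circ F\subseteq H(F)$, it follows that

$$B_w(H(F))\ge B_w(\mathcal A\circ F)\ge \tfrac13\big(B_w(F)+\Lambda_w(F)\big),\tag{2}$$

and likewise for $G_w$. The rest of the work concerns the upper bounds.

### Seminorms that contractions do not increase

Extend every vector of $\mathbb R^l$ to $\mathbb R^{2l}$ by appending $l$ zeros. This commutes with contractions because $A(0)=0$. Let

$$\Omega=\Big\{r\in\{\pm1\}^{2l}:\sum_ir_i=0\Big\}.$$

For a partition $M$ of $\{1,\dots,2l\}$ into $l$ ordered pairs, define a function on $\Omega$ by

$$\psi_M(r)=\prod_{(i,j)\in M}\frac{r_i-r_j}2.$$

Let $V$ be the span of these functions. For nonzero $\psi\in V$ put

$$\|g\|_\psi=\max\{\langle r,g\rangle:\ r\in\Omega,\ \psi(r)\ne0\}.$$

The function $\psi_M$ is nonzero exactly when every pair of $M$ carries opposite signs. Therefore

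$$\|g\|_{\psi_M}=\sum_{(i,j)\in M}|g_i-g_j|.\tag{3}$$

Fix any ordering of the $2l$ positions. A *Dyck word* is an $r\in\Omega$ whose partial sums in this ordering are nonnegative. There are $\binom{2l}l/(l+1)$ of them. Read $+1$ as an opening bracket and $-1$ as a closing bracket. This gives a bijection $r\mapsto M(r)$ from Dyck words to noncrossing pairings. We orient each pair from its earlier position to its later one.

The basis in the next lemma is the classical one of Rumer, Teller and Weyl [17].

**Lemma 1** *For every ordering, the functions $\psi_{M(r)}$, with $r$ a Dyck word, form a basis of $V$. If $g\in\mathbb R^{2l}$ is nonincreasing in that ordering and $\psi=\sum_rc_r\psi_{M(r)}\neq0$, then*

$$\|g\|_\psi=\max\{\langle r,g\rangle:c_r\ne0\}.\tag{4}$$

*Proof.* For positions $i<j<k<m$ we have

$$(r_i-r_k)(r_j-r_m)=(r_i-r_j)(r_k-r_m)+(r_i-r_m)(r_j-r_k).$$

Place the positions in order on a circle and draw the pairs as chords. The identity replaces a pairing with a crossing by two pairings of strictly smaller total chord length. There are finitely many pairings, so the noncrossing ones span $V$.

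Suppose that $g$ is strictly decreasing. The support of $\psi_{M(r)}$ consists of the words obtained from $r$ by exchanging the signs in some pairs of $M(r)$. Each exchange strictly lowers the inner product with $g$. Also $\psi_{M(r)}(r)=1$.

Take coefficients $c_r$, not all zero, and let $r^*$ maximize $\langle r,g\rangle$ subject to $c_r\ne0$. No other term of $\sum_rc_r\psi_{M(r)}$ has $r^*$ in its support. So the sum takes the value $c_{r^*}\ne0$ at $r^*$, and it vanishes at all words with a larger inner product. This proves linear independence and (4). By continuity, (4) extends to nonincreasing $g$. ∎

**Lemma 2** *For nonzero $\psi\in V$, the map $\|\cdot\|_\psi$ is a seminorm, and $\|A\circ g\|_\psi\le\|g\|_\psi$ for all $A\in\mathcal A$. Consequently*

$$\max_{\psi(r)\ne0}Z_{H(F)}(r)=\sup_{f\in F}\|f\|_\psi=\max_{\psi(r)\ne0}Z_F(r).\tag{5}$$

*Proof.* Order the positions so that $g$ is nonincreasing, and expand $\psi$ in the corresponding basis. Its support lies in the union of the supports of the terms. By (3) and (4),

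$$\|A\circ g\|_\psi\le\max_{c_r\ne0}\sum_{(i,j)\in M(r)}|A(g_i)-A(g_j)|\le\max_{c_r\ne0}\sum_{(i,j)\in M(r)}(g_i-g_j)=\|g\|_\psi.$$

A maximum of linear forms is sublinear, and the choice $A(t)=-t$ shows that this one is even. Every ball of $\|\cdot\|_\psi$ centred at $0$ is thus convex and stable under contractions. If such a ball contains $F$, it contains $H(F)$. This gives (5). ∎

### Dimension in place of probability

We use the elementary estimates

$$\binom mk\le\frac{2^m}{\sqrt m},\qquad \#\Omega=\binom{2l}l\ge\frac{4^l}{2\sqrt l}.\tag{6}$$

**Lemma 3** *For $v\in\mathbb R^l$ and $u\ge0$ there is a subspace of $V$, of codimension at most $16e^{-cu^2}\dim V$, whose nonzero elements all satisfy*

$$\|v\|_\psi\le8\Lambda(v)+2u|v|.$$

*Proof.* First let $v\ge0$. Order the positions so that $v_1\ge\dots\ge v_l$, with the appended zeros last. For a number $a$, let $V_a$ be the span of the basis elements $\psi_{M(r)}$ with $\langle r,v\rangle\le a$. By (4), its nonzero elements satisfy $\|v\|_\psi\le a$. Its relative codimension is the probability that $\langle r,v\rangle>a$ for a uniformly random Dyck word $r$.

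Let $Y_0=0,Y_1,\dots,Y_l$ be the first partial sums of that word, and put $d_k=v_k-v_{k+1}$, with $v_{l+1}=0$. Then

$$\langle r,v\rangle=\sum_{k=1}^ld_kY_k,\qquad \Lambda(v)=\sum_{k=1}^ld_k\sqrt k.$$

By the ballot formula, a nonnegative path of length $l$ ending at height $s$ has $\frac{s+1}{l+1}\binom{l+1}{(l-s)/2}$ completions to a Dyck word. By (6), its probability is

$$(s+1)\binom{l+1}{(l-s)/2}\Big/\binom{2l}l\;\le\;4(s+1)2^{-l}.$$

We compare this law with Pitman's transform [16] of a simple random walk $S_0=0,S_1,\dots,S_l$, namely

$$\tilde Y_k=S_k+2\max_{0\le j\le k}(-S_j).$$

A nonnegative path $Y$ ending at $s$ has $s+1$ preimages under this transform. They are

$$S_k=Y_k-2\min\Big(p,\min_{k\le j\le l}Y_j\Big),\qquad p=0,\dots,s.$$

So the law of $Y$ is at most four times the law of $\tilde Y$. The relative codimension of $V_a$ is therefore at most $4\,\mathbb P(\Theta>a)$, where

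$$\Theta=\sum_{k=1}^ld_k\max_{0\le j\le k}(S_k-2S_j).$$

Each $S_k-2S_j$ is a linear form in the first $k$ steps, with coefficients $\pm1$. Hence $\Theta$ is a maximum of linear forms whose $i$th coefficient has absolute value at most $\sum_{k\ge i}d_k=v_i$. So $\Theta$ is a convex and $|v|$-Lipschitz function of the steps.

Doob's inequality gives $\mathbb E\max_{j\le k}(-S_j)\le2\sqrt k$, so $\mathbb E\Theta\le4\Lambda(v)$. By Theorem 2(1), the choice $a=4\Lambda(v)+u|v|$ gives relative codimension at most $8e^{-cu^2}$.

For general $v$, intersect the subspaces obtained for its positive and negative parts, and use the triangle inequality for $\|\cdot\|_\psi$. ∎

The next lemma takes us from dimension back to probability. For $E\subseteq\{\pm1\}^l$, let $\tilde E$ be the set of words in $\Omega$ whose first $l$ entries, in the original ordering, belong to $E$. Each element of $E$ has at most $2^l/\sqrt l$ completions, so (6) gives

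$$\#\tilde E/\#\Omega\le2\,\mathbb P(E).\tag{7}$$

**Lemma 4** *If all elements of a subspace $W\subseteq V$ vanish outside $\tilde E$, then*

$$\mathbb P(E)\ge\frac{\dim W}{2\dim V}.$$

*Proof.* Let $P_W$ and $P_V$ be the orthogonal projections in $\mathbb R^\Omega$. Permutations of the positions preserve $V$ and act transitively on $\Omega$. So every diagonal entry of $P_V$ equals $\dim V/\#\Omega$. Hence

$$\dim W=\sum_{r\in\tilde E}P_W(r,r)\le\sum_{r\in\tilde E}P_V(r,r)=\frac{\#\tilde E}{\#\Omega}\dim V.$$

Now apply (7). ∎

### Vectors with few binary digits

Lemma 3 charges a Lorentz norm for each link of a chain. We need links for which these charges can be summed. Let $\Sigma_s$ be the set of vectors

$$\sum_{j\in J}2^jb_j,\qquad J\subset\mathbb Z,\quad\#J\le s,\quad b_j\in\{-1,0,1\}^l.$$

**Lemma 5**

1. *If $v,v'\in\Sigma_s$, then $\Lambda(v-v')\le5\sqrt s\,|v-v'|$.*
2. *For every $f\in\mathbb R^l$ we have $\sum_{m\ge0}2^{m/2}\operatorname{dist}(f,\Sigma_{2^m})\le28\,\Lambda(f)$.*

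*Proof.* (1) There is one set $J$, of size at most $2s$, such that every coordinate of $v-v'$ has the form $y=\sum_{j\in J}c_j2^j$ with integers $|c_j|\le2$.

Suppose that $2^a\le|y|<2^{a+1}$ with $a\in\mathbb Z$. Then $J$ meets $\{a-1,a,a+1\}$. Otherwise $y$ would be a multiple of $2^{a+2}$ plus a number of absolute value less than $2^a$, which is impossible. So at most $6s$ values of $a$ occur. If $n_a$ coordinates correspond to $a$, then

$$\Lambda(v-v')\le\sum_a2^{a+1}\sqrt{n_a}\le2\sqrt{6s}\Big(\sum_a4^an_a\Big)^{1/2}\le5\sqrt s\,|v-v'|.$$

(2) Expand each $|f_i|$ in base two and restore its sign. This gives $f=\sum_{j\in\mathbb Z}2^jb_j$, with $b_j$ supported on $\{i:|f_i|\ge2^j\}$. Put $\alpha_j=2^j|b_j|$. Then

$$\alpha_j\le2\int_{2^{j-1}}^{2^j}\sqrt{\#\{i:|f_i|>t\}}\,dt,\qquad\text{so}\qquad\sum_j\alpha_j\le2\Lambda(f).$$

A sum of distinct powers of two is at most twice its largest term. So for every $J\subseteq\mathbb Z$,

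$$\Big|\sum_{j\in J}2^jb_j\Big|\le2\Big(\sum_{j\in J}\alpha_j^2\Big)^{1/2}.$$

The rest is the usual estimate for best $n$-term approximation. Let $\alpha_1^*\ge\alpha_2^*\ge\cdots$ be the decreasing rearrangement. Keeping the $2^m$ terms with the largest $\alpha_j$ gives

$$\operatorname{dist}(f,\Sigma_{2^m})\le2\Big(\sum_{k>2^m}(\alpha_k^*)^2\Big)^{1/2}\le2\sum_{p\ge m}2^{p/2}\alpha^*_{2^p}.$$

Multiply by $2^{m/2}$ and sum over $m$. The result is at most

$$7\sum_{p\ge0}2^p\alpha^*_{2^p}\le14\sum_k\alpha_k^*\le28\,\Lambda(f).\qquad∎$$

### Chaining

We now prove

$$B(H(F))\le C\big(G(F)+\Lambda(F)\big).\tag{8}$$

Put $a=G(F)+\Lambda(F)$. We may assume $a>0$. Take the sets $T_m$ given by Theorem 2(2) for $F$. For each $t\in T_m$ choose $t'\in\Sigma_{2^m}$ with

$$|t-t'|\le\operatorname{dist}(t,\Sigma_{2^m})+2^{-m}a.$$

Let $U_m$ be the set of these $t'$, and let $U_{-1}=\{0\}$.

For $f\in F$, let $t$ be a nearest point of $T_m$ and put $f^{(m)}=t'$. Also put $f^{(-1)}=0$. For $m\ge 0$,

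$$|f-f^{(m)}|\le2\operatorname{dist}(f,T_m)+\operatorname{dist}(f,\Sigma_{2^m})+2^{-m}a.$$

By Theorem 2(2), Lemma 5(2) and $|f|\le a$, we have $f^{(m)}\to f$ and

$$\sum_{m\ge0}2^{m/2}|f^{(m)}-f^{(m-1)}|\le Ca.\tag{9}$$

The set $U_m-U_{m-1}$ has at most $4^{2^m}$ elements. Apply Lemma 3 to each of them with $u=\kappa2^{m/2}$, where the universal constant $\kappa$ is so large that

$$16\sum_{m\ge0}4^{2^m}e^{-c\kappa^22^m}\le\tfrac12.$$

Let $W$ be the intersection of all the resulting subspaces. Codimension is subadditive under intersections, so $\dim W\ge\frac12\dim V$.

Let $\psi\in W$ be nonzero. By Lemma 5(1),

$$\|v\|_\psi\le(40+2\kappa)\,2^{m/2}|v|\qquad\text{for all }v\in U_m-U_{m-1}.$$

Summing along the chain and using (9), we get $\|f\|_\psi\le C_1a$ for all $f\in F$, with $C_1$ universal. By (5), $Z_{H(F)}\le C_1a$ on the support of $\psi$.

This holds for every nonzero $\psi\in W$, so Lemma 4 gives

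$$\mathbb P\big(Z_{H(F)}\le C_1a\big)\ge\tfrac14.$$

The function $Z_{H(F)}$ is convex and $a$-Lipschitz. Theorem 2(1) now gives $\mathbb EZ_{H(F)}\le Ca$, which is (8).

### Rademacher ⟹ Gauss

As in [1], we repeat the sample points. Let the weights $w_i$ be nonzero. Repeat coordinate $i$ exactly $n_i=\lceil nw_i^2\rceil$ times, apply (8), and divide by $\sqrt n$.

The right side becomes $C(G_{w'}(F)+\Lambda_{w'}(F))$ with $w_i'=\sqrt{n_i/n}$. These weights tend to $|w_i|$ as $n\to\infty$.

The left side becomes $\mathbb EZ_{H(F)}(\zeta)$, where $\zeta_i$ is a sum of $n_i$ independent signs divided by $\sqrt n$. The vector $\zeta$ converges in law to $(w_i\gamma_i)_{i\le l}$ and has bounded second moments. Since $Z_{H(F)}$ is Lipschitz, the expectations converge. Thus

$$G_w(H(F))\le C\big(G_w(F)+\Lambda_w(F)\big).\tag{10}$$

### Gauss ⟹ general complexity

Here we use the Bednorz–Latała decomposition. It was applied to composite classes earlier in [9].

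Apply Theorem 2(3) to the vectors $(w_if_i)_{i\le l}$, $f\in F$, and put $\beta=C\,B_w(F)$. We can write each $f\in F$ as $f'+f''$ so that

$$\sum_i|w_if_i'|\le\beta,\qquad G_w(F'')\le\beta,\qquad\text{where }F''=\{f'':f\in F\}.$$

The triangle inequality gives $\Lambda_w(F'')\le\Lambda_w(F)+\beta$.

Consider the vectors $g$ such that $\sum_i|w_i(g_i-h_i)|\le\beta$ for some $h\in H(F'')$. They form a convex set that contains $F$ and is stable under contractions. This set therefore contains $H(F)$. Using (10) for $F''$, we obtain

$$B_w(H(F))\le\beta+\sqrt{\pi/2}\;G_w(H(F''))\le C\big(B_w(F)+\Lambda_w(F)\big).\tag{11}$$

Theorem 3 follows from (1), (2), (10) and (11) with unit weights.

For independent zero-mean $\xi_i$ and any class $T$, symmetrization gives

$$\tfrac12\,\mathbb EB_\xi(T)\le\tfrac l2\,\hat C_l(T)\le2\,\mathbb EB_\xi(T).$$

Put $w=\xi$ in (2) and (11) and take expectations. This proves Theorem 4. ∎

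### Proof of Theorem 5

Let $E$ be the set of sign vectors at which $Z_{H(F)}=Z_F$. Outside $E$ we have $Z_{H(F)}>Z_F$. By (5), no nonzero $\psi\in V$ can vanish on all of $\tilde E$. Restriction to $\tilde E$ is thus injective on $V$, so

$$\#\tilde E\ge\dim V=\frac{\#\Omega}{l+1}.$$

By (7), $\mathbb P(E)\ge1/(2l+2)$.

Put $\sigma=\sup_F|f|$ and choose $u=C\sqrt{\ln(l+1)}$ with $4e^{-cu^2}<1/(2l+2)$. By Theorem 2(1), there is a point of $E$ at which both suprema are within $u\sigma$ of their means. Hence $B(H(F))\le B(F)+2u\sigma$. This is the first assertion. The second follows from $\sigma\le\sqrt2\,B(F)$.

Finally, take $F=\{f\}$ with $f_k=k^{-1/2}$, and put $s=\sum_{k\le l}1/k$. Then $B(F)\le\sqrt s$ and $\Lambda(f)\ge s/2$. By (1), the ratio of the two complexities is at least $\sqrt{s/8}$. ∎

### Proof of Corollary 1

Let $F$ be the class of linear functionals of dual norm at most 1. We claim that a neuron whose incoming subnetwork has path norm $p$ computes a member of $pH(F)$.

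Linear combinations preserve this property because $H(F)$ is convex and symmetric. Activations preserve it because $t\mapsto A(pt)/p$ is a contraction for $p>0$, while for $p=0$ the neuron is zero. The claim follows by induction on the layers. Single neurons give all of $\mathcal A\circ F$, so

$$\mathcal A\circ F\subseteq\mathcal N\subseteq H(F).$$

Now apply (2) and (11).

In the Euclidean case, the Cauchy–Schwarz inequality bounds the path norm by $\prod_k\|W_k\|_{\mathrm F}$. The class with the Frobenius constraint therefore satisfies the same two inclusions. ∎

**Question.** Can the upper bound in Theorem 3 be given the form $\hat R_l(F)+K\Lambda(F)/l$? Theorem 5 has leading constant 1, but its additive term can be larger.

**Question.** For every $\mu$, can $\mathbb E\sup_f\Lambda_\xi(f)$ in Theorem 4 be replaced by $\sup_f\mathbb E\Lambda_\xi(f)$? Theorem 3 settles the Rademacher and Gaussian cases.

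## Random samples

Now draw $x_1,\dots,x_l$ independently from a distribution $D$. Write $\hat{\mathbb E}$ for the empirical mean, and put

$$\Delta_l(F)=\mathbb E\sup_{f\in F}\big|\hat{\mathbb E}f-\mathbb E_Df\big|.$$

If $F$ is countable, the supremum over $H(F)$ is measurable. Indeed, it suffices to use rational convex combinations and piecewise linear contractions with rational data.

Let $\Phi_f$ and $\hat\Phi_f$ be the true and empirical distribution functions of $f$. Integration by parts gives

$$\Delta_l(\mathcal A\circ f)=\int_{\mathbb R}\mathbb E\big|\hat\Phi_f(t)-\Phi_f(t)\big|\,dt.\tag{12}$$

This is the expected 1-Wasserstein error of an empirical measure on the line, which is well understood [4, 6].

**Theorem 6** *For every $D$, every $l$ and every nonempty countable class $F$ of $D$-integrable functions,*

$$\Delta_l(H(F))\asymp\Delta_l(F)+\sup_{f\in F}\Delta_l(\mathcal A\circ f).$$

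*In particular, $\sup_l\sqrt l\,\Delta_l(H(F))$ is finite if and only if*

$$\sup_l\sqrt l\,\Delta_l(F)<\infty\qquad\text{and}\qquad\sup_{f\in F}\int_{\mathbb R}\sqrt{\Phi_f(1-\Phi_f)}\,dt<\infty.$$

*Proof.* The lower bound follows from the inclusions $F\subseteq H(F)$ and $\mathcal A\circ f\subseteq H(F)$. For the upper bound, assume that the right side is finite.

Adding constants to members of $F$ changes the members of the hull only by constants, because $t\mapsto A(t+s)-A(s)$ is a contraction. So we may assume $\mathbb E_Df=0$ for all $f\in F$.

Symmetrization gives

$$\mathbb EB(F)\le2l\Delta_l(F),\qquad l\Delta_l(H(F))\le2\,\mathbb EB(H(F)).$$

Also $|f(x_i)|\le B(F)$ for all $f\in F$ and all $i$. Hence $B(H(F))\le lB(F)$, and $\Delta_l(H(F))$ is finite. By Theorem 3, there is a universal $K_0\ge1$ with

$$l\Delta_l(H(F))\le K_0\big(l\Delta_l(F)+\mathbb E\Lambda(F)\big).\tag{13}$$

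We shall bound $\mathbb E\Lambda(F)$ by the desired quantities plus a small multiple of the left side.

Fix $f\in F$ and a median $\theta$ of $f$ under $D$. Put

$$N_t=\#\{i:|f(x_i)-\theta|>t\},\qquad n_t=\mathbb EN_t,\qquad\rho=\int_0^\infty\min(n_t,\sqrt{n_t})\,dt.$$

Consider a binomial variable with mean $n$ and success probability at most $1/2$. Its variance $s^2$ is at least $n/2$, and its fourth central moment is at most $3s^4+s^2$. By Hölder's inequality, its mean absolute deviation is at least

$$\frac{s^2}{\sqrt{3s^2+1}}\ge\tfrac14\min(n,\sqrt n).$$

Apply this in (12) on each side of $\theta$, and use the subadditivity of $\min(n,\sqrt n)$. We obtain the estimate, known from [6],

$$\rho\le4l\,\Delta_l(\mathcal A\circ f).\tag{14}$$

Since $n_t\le l$, we also have $\sqrt l\,|\theta|\le\sqrt l\;\mathbb E_D|f-\theta|\le\rho$.

Let $\kappa=2K_0$, and define

$$\lambda_t=\kappa\max(1,\sqrt{n_t}),\qquad A(u)=\kappa\int_0^{|u-\theta|}\frac{dt}{\lambda_t}.$$

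Then $A-A(0)$ is a contraction. The sum $\sum_iA(f(x_i))$ equals $\kappa\int_0^\infty(N_t/\lambda_t)\,dt$ and has expectation $\rho$. Therefore

$$\int_0^\infty\frac{N_t}{\lambda_t}\,dt\le\frac1\kappa\Big(\rho+l\sup_{g\in H(F)}|\hat{\mathbb E}g-\mathbb E_Dg|\Big).$$

Moreover,

$$\sqrt{N_t}\le\frac{N_t}{\lambda_t}+\lambda_t\mathbf 1_{\{N_t\ge1\}}\le\frac{N_t}{\lambda_t}+\kappa\mathbf 1_{\{N_t\ge1\}}+\kappa\min(n_t,\sqrt{n_t}).$$

The integral of the indicator is $\max_i|f(x_i)-\theta|\le B(F)+\rho$. Integrating and using $\Lambda(f)\le\Lambda(f-\theta)+\sqrt l\,|\theta|$, we find

$$\Lambda(f)\le\frac l\kappa\sup_{g\in H(F)}|\hat{\mathbb E}g-\mathbb E_Dg|+\kappa B(F)+4\kappa\rho.$$

Take the supremum over $f$ and then expectations. By (14),

$$\mathbb E\Lambda(F)\le\frac l\kappa\Delta_l(H(F))+2\kappa l\Delta_l(F)+16\kappa l\sup_{f\in F}\Delta_l(\mathcal A\circ f).$$

Insert this in (13). Since $K_0/\kappa=1/2$, the first term can be absorbed on the left. This gives the upper bound.

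For the last assertion put $I(f)=\int\sqrt{\Phi_f(1-\Phi_f)}\,dt$. By (12) and the Cauchy–Schwarz inequality, $\sqrt l\,\Delta_l(\mathcal A\circ f)\le I(f)$. By the central limit theorem and Fatou's lemma, the lower limit of the same quantity as $l\to\infty$ is at least $\sqrt{2/\pi}\,I(f)$. Taking suprema over $l$ and $f$ completes the proof. ∎
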